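# A Short Proof for Distributed Synthesis with Parameterized Temporal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobs, Tentrup, and Zimmermann studied finite-state distributed realizability for PROMPT–LTL, PLTL, and PLDL. They showed that the synchronous problem is decidable exactly for the architectures without an information fork, and that the asynchronous assume-guarantee problem is semi-decidable. We give a short proof of both statements. Like the original, it takes the Finkbeiner–Schewe theorem on parameter-free specifications as given. Apart from that, it needs only textbook facts about Büchi automata. The synchronous reduction leaves the communication graph unchanged. In the asynchronous case, one counter replaces pumpable paths, their emptiness test, and state-aware automata. PLTL and PLDL formulas must be well-formed. For PLDL, our notion of well-formedness accounts for the polarity of tests, and we show that both statements fail without this correction.

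## 1. Introduction

A specification in Linear Temporal Logic (LTL) can demand that every request is answered, but not that all answers arrive within some common, unspecified time. Parameterized logics fill this gap. Alur et al. [1] attached variable bounds to the eventually and always operators and obtained PLTL. Kupferman et al. [2] isolated PROMPT–LTL, which has a single bounded operator $\mathbf{F_P}$ and a single bound. Faymonville and Zimmermann [3] added regular guards, which leads to PLDL.

The standard tool for these logics is the alternating color technique [2]. A fresh proposition cuts a trace into blocks, and deadlines are then measured in blocks instead of steps.

In distributed synthesis, several processes with partial information have to satisfy one specification together. For LTL, this problem is undecidable in general [4]. In the synchronous model, it is decidable precisely for the architectures without an information fork [5]. In the asynchronous model, two processes already make it undecidable [6]. Jacobs, Tentrup, and Zimmermann [7] carried this picture over to parameterized specifications. Their main result concerns finite-state implementations and formulas of PROMPT–LTL, well-formed PLTL, or well-formed PLDL. It has two parts.

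1. Synchronous realizability is decidable for an architecture if, and only if, the architecture has no information fork.
2. Asynchronous assume-guarantee realizability is semi-decidable for every architecture.

### 1.1. Our Contributions

We reprove both parts without using any earlier result on parameterized logics.

The largest saving is in the asynchronous part. The proof in [7] imports a characterization of counterexamples as pumpable paths in two-colored Büchi graphs. Pumpability refers to repeated states of the implementation. That proof therefore builds an automaton that reads these states, and then extends bounded synthesis to such automata. We use two clocks and ask only that one of them ticks at least $m$ times between any two ticks of the other. This is a property of words that a counter can check. The characterization takes two paragraphs to prove, and the algorithm is an ordinary emptiness test.

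In the synchronous part, we keep the known idea of letting the system generate its own deadlines, so the saving is smaller. We assign this task to an existing process, as an output that nobody reads. The additional process of [7] and the lemma on its information forks are then unnecessary.

Finally, we derive the relation between bounds and clocks from one monotonicity property that all three logics share. This replaces the separate coloring lemmas, the elimination of parameterized boxes, and the auxiliary logic with its own automata construction. For PLDL, monotonicity needs a correction to the definition of well-formedness in [3, 7]. The correction matters only if a parameterized operator occurs inside the guard of a box, and Remark 3 shows that the result is false without it.

### 1.2. Related Work

The closest work, besides [7], is that of Kupferman et al. [2]. Our clocks are their alternating colors, with ticks in place of color changes. The observation that finite memory bounds the length of blocks is also theirs.

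Semi-decidability can alternatively be obtained by enumerating implementations and calling the assume-guarantee model checker of [2], which was extended to PLDL in [3]. This route still needs both the pumpability characterization and a dedicated algorithm for finding pumpable paths. Our pigeonhole and pumping steps come from those proofs, where counting color changes is an intermediate step towards a pumpable path. What we add is that the count can itself serve as the criterion, so pumpability never has to be defined or tested.

The reduction of many parameters to one by monotonicity goes back to [1]. Assume-guarantee synthesis for a single, non-distributed system was later shown to be 2ExpTime-complete by Fijalkow et al. [8]. We do not use their result.

### 1.3. Structure

Section 2 presents PROMPT–LTL and clocks. Sections 3 and 4 prove the synchronous and the asynchronous part for this logic. Section 5 shows that the same proofs cover PLTL and PLDL, and Section 6 concludes.

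## 2. PROMPT–LTL

Let $\mathrm{AP}$ be a finite set of propositions. Formulas are built from the literals $a$ and $\neg a$, for $a\in\mathrm{AP}$, using $\wedge$, $\vee$, $\mathbf X$, $\mathbf U$, $\mathbf R$, and $\mathbf{F_P}$. The formulas without $\mathbf{F_P}$ form LTL, where we also use negation and the abbreviations $\mathbf F$ and $\mathbf G$. The size of a formula is its number of distinct subformulas.

A *window* is a set $W$ of pairs $(i,j)$ of natural numbers with $i\le j$. We evaluate formulas on an infinite word $w=w_0w_1\cdots$ of sets of propositions, relative to a window. The LTL operators have their usual meaning, and

$$(w,i,W)\models\mathbf{F_P}\chi \quad\text{iff}\quad (w,j,W)\models\chi \text{ for some } j \text{ with } (i,j)\in W.$$

We omit the position if it is $0$. The usual semantics with bound $k$ is given by the window $W_k=\{(i,j)\mid i\le j\le i+k\}$, and we write $(w,k)$ for $(w,W_k)$. Every operator is monotone in its arguments, and $\mathbf{F_P}$ is monotone in the window. Hence, by induction,

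$$W\subseteq W' \text{ and } (w,W)\models\varphi \quad\text{imply}\quad (w,W')\models\varphi. \tag{1}$$

*Clocks.* A *clock* is an additional proposition $t\notin\mathrm{AP}$. Its *ticks* in a word are the positions where it holds. Let $k\ge1$. The clock is *$k$-spaced* if distinct ticks are at distance at least $k$. It is *$k$-bounded* if any $k$ consecutive positions contain a tick. Adding or erasing clocks does not affect whether $(w,k)\models\varphi$.

Let $\varphi^t$ be the LTL formula obtained from $\varphi$ by inductively replacing each $\mathbf{F_P}\chi$ with

$$\neg t\ \mathbf U\ \bigl(\chi^t\vee\mathbf X(\neg t\ \mathbf U\ \chi^t)\bigr).$$

Its size is linear in that of $\varphi$. The following lemma is our version of [2, Lemma 2.1].

**Lemma 1.** *Let $w$ be a word with a clock $t$.*

1. *If $t$ is $k$-spaced and $(w,k)\models\varphi$, then $w\models\varphi^t$.*
2. *If $t$ is $k$-bounded and $w\models\varphi^t$, then $(w,2k)\models\varphi$.*

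*Proof.* Let $W^t$ consist of the pairs $(i,j)$ with $i\le j$ such that $[i,j)$ contains at most one tick. The displayed formula holds at $i$ exactly if $\chi^t$ holds at some $j$ with $(i,j)\in W^t$. Thus,

$$w\models\varphi^t \quad\text{iff}\quad (w,W^t)\models\varphi. \tag{2}$$

If $t$ is $k$-spaced, then $W_k\subseteq W^t$. If $t$ is $k$-bounded, then $W^t\subseteq W_{2k}$. Now apply (1). ∎

*Automata.* We use the following standard facts [9, 10]. LTL formulas, and sentences of monadic second-order logic (MSO) over infinite words, translate effectively into nondeterministic Büchi automata. These automata are effectively closed under intersection, and their emptiness is decidable. If such an automaton accepts some word, it accepts an ultimately periodic one.

## 3. Synchronous Distributed Synthesis

*Distributed Systems.* An *architecture* $\mathcal A$ has finitely many processes. One of them is the environment, and the others are *system processes*. Each process $p$ has inputs $I_p\subseteq\mathrm{AP}$ and outputs $O_p\subseteq\mathrm{AP}$. Every proposition is an output of exactly one process, and the environment has no inputs. We assume that there is a system process, adding an idle one if necessary.

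A *system* $\mathcal S$ provides a finite transition system for each system process $p$. It has states $Q_p$, an initial state, a transition function $\Delta_p\colon Q_p\times2^{I_p}\to Q_p$, and a labeling $\lambda_p\colon Q_p\to2^{O_p}$.

We regard $\mathcal S$ as an automaton with state set $\prod_pQ_p$ in which all states are accepting. In state $(q_p)_p$ it can read a letter $\sigma\subseteq\mathrm{AP}$ if $\sigma\cap O_p=\lambda_p(q_p)$ for all system processes $p$. It then moves to $(\Delta_p(q_p,\sigma\cap I_p))_p$. The infinite words it accepts are the *traces* of $\mathcal S$.

*Distributed Realizability.* A formula $\varphi$ is *realizable in $\mathcal A$* if there are a system and a bound $k$ such that $(w,k)\models\varphi$ for all traces $w$. For parameter-free specifications, the bound plays no role.

Fix a system process $p_0$. Let $\mathcal A^t$ be obtained from $\mathcal A$ by adding the clock $t$ to the outputs of $p_0$. No process reads $t$.

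**Theorem 1.** *A PROMPT–LTL formula $\varphi$ is realizable in $\mathcal A$ exactly if the LTL formula $\varphi^t\wedge\mathbf{GF}\,t$ is realizable in $\mathcal A^t$.*

*Proof.* Let a system realize $\varphi$ with bound $k$. By (1), we may assume $k\ge1$. Equip $p_0$ with a counter modulo $k$ and let it emit $t$ at the multiples of $k$. By Lemma 1.1, all traces now satisfy $\varphi^t\wedge\mathbf{GF}\,t$.

Conversely, let a system with $n$ states realize $\varphi^t\wedge\mathbf{GF}\,t$. Suppose a trace $w$ has $n+1$ consecutive positions without a tick. The system is in the same state at two of them, say $a<b$. Then $w_0\cdots w_{a-1}(w_a\cdots w_{b-1})^\omega$ is a trace with finitely many ticks, which is impossible. So $t$ is $(n+1)$-bounded on every trace, and by Lemma 1.2 every trace satisfies $\varphi$ with bound $2(n+1)$. Since nobody reads $t$, erasing it from the labels of $p_0$ merely erases it from the traces. The resulting system realizes $\varphi$ in $\mathcal A$. ∎

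*Information Forks.* The *communication graph* of $\mathcal A$ has an edge from $q$ to $p$, labeled $O_q\cap I_p$, whenever this set is nonempty. Two distinct system processes $p,p'$ form an *information fork* if there are processes $q,q'$ with the following properties:

- both are reachable from the environment, avoiding $p$ and $p'$, along edges whose labels are not contained in $I_p\cup I_{p'}$;
- $O_q\cap I_p\not\subseteq I_{p'}$ and $O_{q'}\cap I_{p'}\not\subseteq I_p$.

All we need is that this notion depends only on the labeled graph. The parameter-free case is settled by the following theorem, on which [7] relies as well.

**Theorem 2** (Finkbeiner and Schewe [5]). *In an architecture without an information fork, realizability of $\omega$-regular specifications is decidable. In an architecture with an information fork, it is undecidable already for LTL.*

**Corollary 1.** *Realizability of PROMPT–LTL formulas in $\mathcal A$ is decidable if, and only if, $\mathcal A$ has no information fork.*

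*Proof.* The architectures $\mathcal A$ and $\mathcal A^t$ have the same communication graph, so decidability follows from Theorems 1 and 2. Undecidability is inherited from LTL. ∎

**Remark 1.** The same proof gives the reduction in the exact form of [7, Theorem 1]. There, a new process without inputs emits a color $r$, and the specification is $\mathit{rel}_r(\varphi)\wedge\mathbf{GF}\,r\wedge\mathbf{GF}\,\neg r$. The translation $\mathit{rel}_r$ inductively replaces $\mathbf{F_P}\chi$ with

$$\bigl(r\to r\,\mathbf U\,(\neg r\,\mathbf U\,\chi)\bigr)\wedge\bigl(\neg r\to\neg r\,\mathbf U\,(r\,\mathbf U\,\chi)\bigr).$$

It thus evaluates $\varphi$ in the window $W$ of all $(i,j)$ such that the color changes at most once within $w_i\cdots w_{j-1}$. Switching the color every $k$ steps gives $W_k\subseteq W$. Conversely, in a realizing system with $n$ states, the loop argument above excludes $n+1$ consecutive positions of one color, so $W\subseteq W_{2n}$. Both directions now follow from (1).

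## 4. Asynchronous Distributed Synthesis

*Scheduling.* In the asynchronous architecture $\mathcal A^*$, the environment has an additional output $\mathit{sched}_p$ for each system process $p$, which $p$ reads. A system for $\mathcal A^*$ must satisfy $\Delta_p(q,\sigma)=q$ whenever $\mathit{sched}_p\notin\sigma$. The scheduler can now delay a process at will. Time bounds are therefore guaranteed only under an assumption, such as $\bigwedge_p\mathbf G\mathbf{F_P}\,\mathit{sched}_p$.

**Definition 1.** A system *satisfies* the assume-guarantee specification $\langle\varphi,\psi\rangle$ if for every $k$ there is an $l$ such that all traces $w$ with $(w,k)\models\varphi$ also have $(w,l)\models\psi$. Otherwise, it *violates* the specification. The specification is *realizable in $\mathcal A^*$* if some system for $\mathcal A^*$ satisfies it.

*Two Clocks.* We use a clock $s$ for the assumption and a clock $t$ for the guarantee. A *clocked trace* is a trace to which $s$ and $t$ have been added at arbitrary positions. A word is *$m$-slow* if at least $m$ ticks of $s$ lie strictly between any two ticks of $t$. An automaton recognizes the $m$-slow words by counting, up to $m$, the $s$-ticks since the last $t$-tick.

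Let $\mathcal N$ be a Büchi automaton for

$$\varphi^s\wedge\neg\psi^t\wedge\mathbf{GF}\,t.$$

We write $|\mathcal S|$ and $|\mathcal N|$ for the numbers of states.

**Theorem 3.** *Let $\mathcal S$ be a system and let $m>|\mathcal S|\cdot|\mathcal N|$. Then $\mathcal S$ violates $\langle\varphi,\psi\rangle$ if, and only if, $\mathcal N$ accepts an $m$-slow clocked trace of $\mathcal S$.*

*Proof.* Suppose $\mathcal S$ violates the specification, so that there is a bound $k$ for which no $l$ works. By (1), we may assume $k\ge1$. Put $h=(m+1)k$ and choose a trace $w$ with $(w,k)\models\varphi$ and $(w,2h)\not\models\psi$. Let $s$ tick at the multiples of $k$, and $t$ at the multiples of $h$. This clocked trace is $m$-slow. It satisfies $\varphi^s$ by Lemma 1.1 and $\neg\psi^t$ by Lemma 1.2, so $\mathcal N$ accepts it.

Conversely, suppose $\mathcal N$ accepts an $m$-slow clocked trace $u$. The set of such words is $\omega$-regular, so we may take $u$ to be ultimately periodic. As $t$ ticks infinitely often, so does $s$. Hence $s$ is $k$-bounded in $u$ for some $k$. Fix an accepting run of the product $\mathcal S\times\mathcal N$ on $u$, where $\mathcal S$ ignores the clocks, and let $l\ge1$ be arbitrary. Strictly between any two consecutive $t$-ticks there are at least $m$ ticks of $s$. The run is in the same state at two of them, say $a<b$. For each pair of consecutive $t$-ticks, replace one such factor $u_a\cdots u_{b-1}$ by $l$ copies of itself. The resulting word $u'$ has three properties.

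- It is a clocked trace of $\mathcal S$ and is accepted by $\mathcal N$, since we have only repeated loops of an accepting run.
- The clock $s$ is still $k$-bounded. Each repeated factor begins with an $s$-tick and is followed by one, so no new gap length between $s$-ticks arises.
- The clock $t$ is $l$-spaced, since the repeated factors are nonempty and contain no $t$-tick.

So $u'\models\varphi^s\wedge\neg\psi^t$, and Lemma 1 gives $(u',2k)\models\varphi$ and $(u',l)\not\models\psi$. As $k$ does not depend on $l$, no bound on the guarantee works for the bound $2k$ on the assumption. ∎

**Corollary 2.** *For every asynchronous architecture, realizability of PROMPT–LTL assume-guarantee specifications is semi-decidable. A realizing system can be computed whenever one exists.*

*Proof.* Enumerate the systems $\mathcal S$ for $\mathcal A^*$. For each one, put $m=|\mathcal S|\cdot|\mathcal N|+1$ and intersect $\mathcal S$, $\mathcal N$, and the automaton for $m$-slow words. By Theorem 3, the intersection is empty exactly if $\mathcal S$ satisfies the specification. Return the first such $\mathcal S$. ∎

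**Remark 2.** Theorem 3 also yields the constraint systems of [7, Corollaries 2 and 3]. Given size bounds $b_p$ for the processes, put $m=|\mathcal N|\cdot\prod_pb_p+1$. Take a Büchi automaton for the $m$-slow words accepted by $\mathcal N$ and read it as a universal co-Büchi automaton $\mathcal U$ for the complement. Treat $s$ and $t$ as outputs of the environment that nobody reads. A system within the size bounds then satisfies $\langle\varphi,\psi\rangle$ exactly if $\mathcal U$ accepts all its traces. Ordinary bounded synthesis [11] expresses the existence of such a system by constraints in a decidable first-order theory. It needs no modification, since $\mathcal U$ does not read the states of the system.

## 5. Beyond PROMPT–LTL

The proofs of Theorems 1 and 3 use only monotonicity (1), Lemma 1, and the fact that $\varphi^t$ is effectively $\omega$-regular. We now establish these for the stronger logics.

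*The Logics.* PLDL formulas are built from literals using $\wedge$, $\vee$, diamonds $\langle g\rangle\chi$ and $\langle g\rangle_{\le z}\chi$, and boxes $[g]\chi$ and $[g]_{\le z}\chi$. Here, $z$ is a variable. The *guard* $g$ is a regular expression over propositional formulas and tests $\chi?$, where $\chi$ is again a PLDL formula.

Fix a word and a valuation $\alpha$, which maps variables to natural numbers. Each guard denotes a relation $R(g)$ on positions. A propositional formula relates $i$ to $i+1$ if it holds at $i$, and a test relates $i$ to itself if it holds at $i$. Sum, concatenation, and star denote union, composition, and reflexive transitive closure. The formula $\langle g\rangle\chi$ holds at $i$ if $\chi$ holds at some $j$ with $(i,j)\in R(g)$, and $[g]\chi$ holds if $\chi$ holds at all such $j$. The subscript $\le z$ intersects $R(g)$ with the window $W_{\alpha(z)}$.

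PLTL extends LTL by $\mathbf F_{\le z}=\langle\mathbf{tt}^*\rangle_{\le z}$ and $\mathbf G_{\le z}=[\mathbf{tt}^*]_{\le z}$. To treat both logics at once, we also allow $\mathbf X$, $\mathbf U$, and $\mathbf R$ in PLDL, where they are definable anyway. The realizability problems are defined as before, with valuations in place of the bounds $k$ and $l$.

**Definition 2.** An occurrence of a parameterized operator is *positive* if it lies within the guards of an even number of boxes, and *negative* otherwise. Positive diamonds and negative boxes are *upward* occurrences, and the others are *downward*. A formula is *well-formed* if no variable has occurrences of both kinds.

If no parameterized operator lies in the guard of a box, this says that no variable bounds both a diamond and a box, which is the condition used in [3, 7]. In particular, it is the usual condition for PLTL.

Let $\varphi$ be well-formed. We write $(w,W)\models\varphi$ if $\varphi$ holds when all upward occurrences use the window $W$ and all downward occurrences use $W_0$. Then $(w,k)\models\varphi$ is satisfaction under an actual valuation, namely the one that maps upward variables to $k$ and downward variables to $0$.

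**Lemma 2.** *Let $\varphi$ be well-formed.*

1. *Property (1) holds. Moreover, $(w,\alpha)\models\varphi$ implies $(w,k)\models\varphi$ whenever $k\ge\alpha(z)$ for all variables $z$ of $\varphi$.*
2. *One can compute an MSO sentence $\varphi^t$ satisfying (2).*

*Proof.* The relation $R(g)$ is monotone in the truth values of its tests. A diamond is monotone in its relation and its window, while a box is antitone in both. All operators are monotone in their remaining arguments. By induction, truth is preserved when the windows of upward occurrences grow and those of downward occurrences shrink. This gives the first claim.

For the second claim, transcribe the semantics into MSO by simultaneous induction on formulas and guards. The windows $W^t$ and $W_0$ are first-order definable, and so is every semantic clause except that of the star. Finally, $(i,j)\in R(g^*)$ holds exactly if every set that contains $i$ and is closed under $R(g)$ contains $j$. ∎

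We obtain the main result of [7].

**Theorem 4.** *Consider finite-state systems and specifications in PROMPT–LTL, well-formed PLTL, or well-formed PLDL in the sense of Definition 2. For each of these logics and every architecture $\mathcal A$:*

1. *synchronous realizability in $\mathcal A$ is decidable if, and only if, $\mathcal A$ has no information fork;*
2. *assume-guarantee realizability in $\mathcal A^*$ is semi-decidable.*

*Proof.* For a given formula, every bound $k$ stands for a valuation. By Lemma 2.1, the models under any valuation are also models under some common bound. Hence the quantifiers over valuations, in both problems, may be restricted to bounds. Lemma 2 provides (1) and (2), from which Lemma 1 was derived, and it makes $\varphi^t$ effectively $\omega$-regular. So the proofs of Theorems 1 and 3 and of Corollaries 1 and 2 apply word for word. ∎

The translation through MSO is not efficient, but Theorem 4 makes no claim about complexity. For PLTL, one can take $\varphi^t$ to be an LTL formula of linear size, by treating $\mathbf F_{\le z}$ as $\mathbf{F_P}$ and replacing $\mathbf G_{\le z}\chi$ with $\chi$.

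**Remark 3.** Both parts of Theorem 4 fail for PLDL if well-formedness ignores polarity. The reason is that $[\chi?]\mathbf{ff}$ expresses $\neg\chi$.

Satisfiability is undecidable for PLTL formulas in which $\mathbf F_{\le z}$ and $\mathbf G_{\le z}$ may share variables [1]. Write such a formula, over propositions $a_0,\dots,a_{c-1}$, using only $\neg$, $\vee$, $\mathbf X$, $\mathbf U$, and $\mathbf F_{\le z}$. Encode each letter by $c$ consecutive values of a single proposition $a$, and translate inductively:

$$a_j\mapsto\langle\mathbf{tt}^j\rangle a,\qquad \neg\chi\mapsto[\chi?]\mathbf{ff},\qquad \mathbf X\chi\mapsto\langle\mathbf{tt}^c\rangle\chi,$$

$$\chi\,\mathbf U\,\chi'\mapsto\langle(\chi?\,;\mathbf{tt}^c)^*\rangle\chi',\qquad \mathbf F_{\le z}\chi\mapsto\langle(\mathbf{tt}^c)^*\rangle_{\le z}\chi.$$

The result $\theta$ has no parameterized box. It is equisatisfiable with the original formula, since a value $v$ of $z$ in $\theta$ acts as the value $\lfloor v/c\rfloor$ in the original.

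For each valuation, the language of $\theta$ is effectively $\omega$-regular. So $\theta$ is satisfiable exactly if it has an ultimately periodic model, that is, if it is realizable by one process without inputs that writes $a$. This contradicts the first part. If the environment writes $a$ instead, then $\langle\theta,\mathbf{ff}\rangle$ is realizable exactly if $\theta$ is unsatisfiable. Satisfiability is semi-decidable, by enumerating valuations, so unsatisfiability is not. This contradicts the second part.

## 6. Conclusion

Both results on distributed synthesis for parameterized temporal logics follow from monotonicity and the repetition of a loop. In the synchronous case, a finite-state system that always ticks infinitely often does so at bounded intervals. In the asynchronous case, once the clock of the guarantee is slow enough relative to the clock of the assumption, it can be slowed down arbitrarily while the bound on the assumption stays fixed. Only the number of states of the implementation enters this criterion, which is why standard automata and standard bounded synthesis suffice.
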